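\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Bounded Lookahead and a Linear-Time Approximation Scheme for Restless Bandits with Limited Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study restless bandits whose arms are hidden Markov chains that are observed, with errors, only when activated. Suppose that rewards are observed, that the sensor reports the true state with probability at least $\theta>0$, and that at least a fraction $\alpha$ of the arms is activated in each epoch. We prove that planning $T$ epochs at a time comes within $\eps$ of the optimal reward per activation, where $T$ depends only on $\eps$, $\theta$ and $\alpha$. The depth is independent of the number of hidden states, the number of arms, the transition matrices and the discount factor. No indexability, mixing or invertibility condition is needed. This yields an approximation scheme whose work per epoch is linear in the size of the model. Its constant factor is large, and we show that it cannot be polynomial in any one of $1/\eps$, $1/\theta$ and $1/\alpha$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, without the condition on the sensor, approximation within a constant is NP-hard for two arms.
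\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a player shares a limited resource among several random reward processes. When passive arms are frozen, an index policy is optimal \citep{gittins}. \citet{whittle} introduced the restless multi-armed bandit (RMAB), in which all $N$ arms keep moving while $K$ of them are activated. His index policy is asymptotically optimal for finite-state arms when $K/N$ is fixed, provided that the arms are indexable and a fluid model is stable \citep{weberweiss}. The general problem is PSPACE-hard \citep{pt}.

In spectrum access and monitoring, the arms evolve regardless of the player, who learns about an arm only by activating it. For two-state arms observed without error, the Whittle index is explicit \citep{liuzhao} and a constant-factor approximation is known \citep{guha}. Observation errors were treated by \citet{meshram} and \citet{lwz}, and larger state spaces by \citet{liu21}. \citet{liujia} formulated the general model, with $M$ hidden states and an arbitrary error matrix. They extended the partial conservation laws of \citet{nino} to its infinite belief space, and computed indices on a finite set of beliefs reached within $T$ steps. In their experiments, raising $T$ beyond about eight made little difference to performance. This leaves two questions. Why should a small depth suffice in a belief space of high dimension? And can any efficient policy be proved close to the optimum? The usual truncation bounds decay like $\beta^T$, where $\beta$ is the discount factor \citep{kmn,liujia26}, so they give nothing as $\beta\to1$.

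The theory of partially observable Markov decision processes (POMDP) does not settle these questions. In general the long-run average value cannot be approximated by any algorithm \citep{madani}, and the task is EXPTIME-complete even if the state is occasionally revealed \citep{asadi}. Finite-window policies are near-optimal under filter stability conditions \citep{kara}. \citet{burago} give a polynomial algorithm for deterministic observations that are each produced by boundedly many states. For noisy sensors and arbitrary dynamics, the closest results are the quasi-polynomial planners of \citet{gmr} and \citet{dobson}. The former assumes a well-conditioned observation matrix in every epoch, and its window grows with the number of states and the horizon. In an RMAB that assumption fails, because passive arms emit nothing. Moreover, the joint chain has $M^N$ states.

The main result of this paper is that a \emph{constant} depth suffices (Theorem~\ref{thm:policy}). When the player sees the observed state and the reward, we require only that the diagonal of the error matrix be at least $\theta$ and that $K\ge\alpha N$. The error matrix may be singular, and the chains may be different from one another, periodic, reducible or arbitrarily slow. The guarantee is against the true optimum, for every $N$ and every $\beta$, and it also holds for the average reward. We turn it into an $\eps$-optimal policy whose work per epoch is $C(\eps,\theta,\alpha)$ times the size of the input (Theorem~\ref{thm:scheme}). To our knowledge this is the first polynomial-time approximation scheme for the model that is uniform in $M$, $N$ and $\beta$. Theorem~\ref{thm:hard} shows that each of the three parameters is needed. The constant $C$ is very large, so the result identifies the source of the computational difficulty and does not replace index heuristics in practice.

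The proof shows that being told the whole hidden state is worth $o(T)$ over $T$ epochs, uniformly over all models. The difficulty is that an informed player also knows \emph{where to look}, and a single missed observation may destroy that knowledge. With many active arms, we synchronize the arms with the informed player in batches. This step combines posterior sampling \citep{thompson} with the entropy form of merging of opinions \citep{blackwell,evendar,sharan}. We apply the entropy bound to the first time at which the sensor is right, which removes its dependence on $M$. With few arms there is no spare capacity for batches. There we guess the state and test the guess by its rewards, adapting the hidden bandit method and the choice of time scale of \citet{fkt}.

\begin{table}[t]
\caption{Main Notations}\label{tab}
\centering
\begin{tabular}{c|l}
\hline
$N$, $K$ & number of arms, number activated in each epoch\\
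$M$, $L$ & bounds on the numbers of states and feedback values of an arm\\
$S_n(t)$, $F_n(t)$ & hidden state and feedback of arm $n$ in epoch $t$\\
$X(t)$, $\bw(t)$ & joint hidden state, list of the beliefs of all arms\\
$\theta$, $\alpha$ & lower bounds on the sensor accuracy and on $K/N$\\
$J(\pi)$, $J^*$ & discounted reward per activation, and its optimum\\
$V_T(\bw)$, $U_T(x)$ & optimal $T$-epoch reward from belief $\bw$, and from known state $x$\\
$\Delta_T(\bw)$ & value of knowing the initial state\\
\hline
\end{tabular}
\end{table}

\section{Main Results}

\subsection{Model Formulation}

Table~\ref{tab} collects the notation. There are $N$ independent arms with known parameters. Arm $n$ has a hidden Markov chain $S_n(t)$, $t=0,1,\dots$, with at most $M$ states and transition matrix $P_n$. In each epoch it generates a feedback $F_n(t)$, with at most $L$ possible values, drawn afresh from row $S_n(t)$ of a stochastic matrix $\rho_n$. The player chooses a set $A(t)$ of $K$ arms. For each $n\in A(t)$ it then sees $F_n(t)$ and collects $r_n(F_n(t))\in[0,1]$. We let passive arms generate feedback too, unseen by the player, so that different policies can be run on the same realization.

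Write $X(t)=(S_n(t))_n$. Given the player's past observations, the arms are independent, and the law $\omega_n(t)$ of $S_n(t)$ evolves by
\begin{equation}\label{eq:update}
\omega_n(t+1)=
\begin{cases}
\dfrac{\omega_n(t)D_{n,f}P_n}{\omega_n(t)D_{n,f}\one}, & n\in A(t),\ F_n(t)=f,\\[2ex]
\omega_n(t)P_n, & n\notin A(t),
\end{cases}
\end{equation}
where $D_{n,f}$ is the diagonal matrix formed from column $f$ of $\rho_n$. A belief $\bw=(\omega_n)_n$ always means a product law, and $\bw P^t=(\omega_nP_n^t)_n$. Policies may randomize. For $0\le\beta<1$ the objective is
\[
J(\pi)=(1-\beta)\,\E_\pi\sum_{t\ge0}\beta^tR(t),\qquad R(t)=\frac1K\sum_{n\in A(t)}r_n(F_n(t))\in[0,1].
\]
Let $J^*=\sup_\pi J(\pi)$. Unless stated otherwise, ``reward'' means the normalized reward $R(t)$. We may use policies that activate fewer than $K$ arms, since the remaining places can be filled arbitrarily and their feedback ignored.

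\begin{assumption}[$\theta$-accuracy]\label{ass}
For each arm there is a possibly randomized map from $F_n(t)$ to a guess $\hat S_n(t)$ such that $\Prob(\hat S_n(t)=i\mid S_n(t)=i)\ge\theta$ for every state $i$.
\end{assumption}

In the model of \citet{liujia} in which the player sees the observed state and the reward, take that pair as the feedback and the observed state as the guess. Then $\theta$ is the smallest diagonal entry of the error matrices. The player is never told whether a guess is right. Every system is $(1/M)$-accurate, so for bounded $M$ the assumption is no restriction.

Following \citet{evendar} and \citet{gmr}, call $\rho$ \emph{$\gamma$-observable} if $\|(p-q)\rho\|_1\ge\gamma\|p-q\|_1$ for all distributions $p,q$, where $0<\gamma\le1$. An error matrix with diagonal at least $\theta>1/2$ is $(2\theta-1)$-observable, by the triangle inequality. The next lemma shows that observability implies Assumption~\ref{ass} and also removes the need to observe rewards. Its first part is a form of a theorem of \citet{dor}.

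\begin{lemma}\label{lem:obs}
If every $\rho_n$ is $\gamma$-observable, the system is $(\gamma^2/4)$-accurate. Moreover, unobserved rewards with state-dependent means in $[0,1]$ can be replaced by rewards $r_n(F_n)\in[0,1]$ so that every $J(\pi)$ becomes $\frac12+\frac\gamma4J(\pi)$.
\end{lemma}

\begin{proof}
We first show that $\|x\rho\|_1\ge\frac\gamma2\|x\|_1$ for every real vector $x$. This is clear if $x$ has constant sign. Otherwise, up to scaling, $x=ap-(1-a)q$ with $a\ge\frac12$ and disjointly supported distributions $p,q$. Then $\|x\rho\|_1$ is at least $2a-1$ and at least $2a\gamma-(2a-1)$. It is therefore at least their average $a\gamma$.

By the minimax theorem, the best accuracy equals $\theta^*=\sum_f\max_iw_i\rho_{if}$ for some distribution $w$. Take $x_i=\pm w_i$ with independent fair signs. By the Jensen and Cauchy--Schwarz inequalities,
\[
\frac\gamma2\le\E\|x\rho\|_1\le\sum_f\Big(\sum_iw_i^2\rho_{if}^2\Big)^{1/2}
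\le\sum_f\big(\max_iw_i\rho_{if}\big)^{1/2}(w\rho)_f^{1/2}\le\sqrt{\theta^*}.
\]
Finally, let $\mu$ be the vector of mean rewards. The functional $x\rho\mapsto x\mu$ has norm at most $2/\gamma$, so by Hahn--Banach $\mu=\rho g$ with $\|g\|_\infty\le2/\gamma$. Use $r=\frac12+\frac\gamma4g$.
\end{proof}

For the rest of this section we regard the guess as part of the feedback. The player can generate it, so this changes no optimal value. It also preserves observability.

\subsection{The Value of Knowing the State}

Let $V_T(\bw)$ be the maximum of the undiscounted reward $\E\sum_{t<T}R(t)$ from belief $\bw$. Let $U_T(x)$ be this maximum when $X(0)=x$ is known. A policy that is told $X(0)$ is called \emph{informed}.

\begin{definition}[Value of the state]
$\Delta_T(\bw)=\E_{\bw}U_T(X(0))-V_T(\bw)$.
\end{definition}

\begin{theorem}[Uniform bound on the value of the state]\label{thm:value}
For $\eps,\theta,\alpha\in(0,1]$ there is a computable integer $T_0=T_0(\eps,\theta,\alpha)$ such that every $\theta$-accurate system with $K\ge\alpha N$ satisfies
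\[
\Delta_T(\bw)\le\eps T\qquad\text{for all $T\ge T_0$ and all }\bw .
\]
For $\gamma$-observable systems in which $K$ exceeds a fixed polynomial in $1/(\eps\alpha\gamma)$, one can take $T_0$ polynomial in $1/(\eps\alpha\gamma)$.
\end{theorem}

The proof occupies the next two subsections. We repeatedly use two consequences of the fact that actions do not move the chains. The law of $X(a)$ is $\bw P^a$ under every policy. Also, under every policy, informed or not,
\begin{equation}\label{eq:genie}
\E\Big[\sum_{t=a}^{a+s-1}R(t)\ \Big|\ X(a)\text{ and everything before epoch }a\Big]\le U_s(X(a)).
\end{equation}

\begin{lemma}\label{lem:sub}
$0\le\Delta_t(\bw)\le t$, and $\Delta_{s+t}(\bw)\le\Delta_s(\bw)+\Delta_t(\bw P^s)$.
\end{lemma}

\begin{proof}
The first claim is immediate. By \eqref{eq:genie}, $\E U_{s+t}(X(0))\le\E U_s(X(0))+\E U_t(X(s))$. A player who forgets its observations at epoch $s$ shows that $V_{s+t}(\bw)\ge V_s(\bw)+V_t(\bw P^s)$.
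\end{proof}

\subsection{Systems with Many Active Arms}

Write $F_n[a,b)$ for the feedback of arm $n$ in epochs $a,\dots,b-1$, and $\Law$ for a law. For integers $1\le\tau<\ell$ define
\[
\kappa_n(\bw;\tau,\ell)=\E_{\bw}\,\TV\Big(\Law\big(F_n[\tau,\ell)\mid S_n(0),F_n[0,\tau)\big),\ \Law\big(F_n[\tau,\ell)\mid F_n[0,\tau)\big)\Big),
\]
and let $\kappa=\frac1N\sum_n\kappa_n$. This measures how much the initial state still says about the feedback up to epoch $\ell$, once the first $\tau$ values have been seen.

\begin{lemma}\label{lem:scale}
For every $\bw$ and all integers $1\le\tau_0<\tau_1<\dots<\tau_H$,
\begin{equation}\label{eq:scale}
\frac1H\sum_{j<H}\kappa(\bw;\tau_j,\tau_{j+1})\le(1-\theta)^{\tau_0}+\sqrt{\frac{\ln(\tau_0+1)}{2H}} .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat one arm, so we drop $n$. Let $Z$ be the first $t<\tau_0$ with $\hat S(t)=S(t)$, and let $Z=\infty$ if there is none. The guesses are independent given the hidden path, so $\Prob(Z=\infty)\le(1-\theta)^{\tau_0}$.

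The event $\{Z=t\}$ depends only on epochs up to $t$, and on this event $S(t)$ is a function of $F(t)$. By the Markov property, on $\{Z<\infty\}$,
\[
\Law\big(F[\tau_j,\tau_{j+1})\mid S(0),Z,F[0,\tau_j)\big)=\Law\big(F[\tau_j,\tau_{j+1})\mid Z,F[0,\tau_j)\big).
\]
By convexity, replacing $S(0)$ with $(S(0),Z)$ in the definition of $\kappa$ can only increase it. The Pinsker and Jensen inequalities therefore give
\[
\kappa(\bw;\tau_j,\tau_{j+1})\le\Prob(Z=\infty)+\sqrt{\tfrac12I\big(Z;F[\tau_j,\tau_{j+1})\mid F[0,\tau_j)\big)} .
\]
By the chain rule, these mutual informations sum to at most the entropy of $Z$, which is at most $\ln(\tau_0+1)$. Average over $j$ and use the concavity of the square root.
\end{proof}

An uninformed player cannot watch all arms at once. The next lemma lets it watch them in batches, using the capacity left free by the arms that are still waiting.

\begin{lemma}[Imitation]\label{lem:imitate}
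Let $K\ge\alpha N$, $1\le\tau<\ell$ and $0<\delta<1$. Put
\[
\bar\kappa(\bw)=\sum_{i\ge0:\ i\tau<\ell}\alpha(1-\alpha)^i\,\kappa(\bw P^{i\tau};\tau,\ell).
\]
Then
\[
\frac{\Delta_\ell(\bw)}{\ell}\le\frac{\tau}{\alpha\ell}+\frac{2\bar\kappa(\bw)}{\alpha}+\delta+\frac\ell\alpha e^{-\delta^2K/2}.
\]
\end{lemma}

\begin{proof}
Let $\pi^*$ be an optimal deterministic informed policy for $\ell$ epochs. We give each arm a controller that requests activations, and at first we suppose that all requests are granted.

The controller of arm $n$ privately simulates independent copies of the other arms, including their initial states. It draws $I$ with $\Prob(I=i)=\alpha(1-\alpha)^i$ and sets $u=I\tau$. It is idle before epoch $u$ and requests every epoch of the window $[u,u+\tau)$. It then draws a fictitious past from
\[
\Law\big(S_n(0),F_n[0,u)\mid F_n[u,u+\tau)\big).
\]
It runs $\pi^*$ from epoch $0$ on the simulated arms and on the record of arm $n$ that consists of this fictitious past followed by the real feedback. From epoch $u+\tau$ on, it requests exactly the epochs in which this run activates arm $n$. The controller needs real feedback only in epochs that it requests. All activity stops at epoch $\ell$.

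Fix $u$ with $u+\tau<\ell$. In the constructed record and in the true record, the pair (past, window) has the same law. Given this pair, the remaining feedback has law $\Law(\,\cdot\mid\text{window})$ in the first record and $\Law(\,\cdot\mid\text{past, window})$ in the second. By the Markov property, the latter is a conditional average of $\Law(\,\cdot\mid S_n(u),\text{window})$. By convexity, the laws of the two records are within total variation $\kappa_n(\bw P^u;\tau,\ell)$. Hence, in each epoch $t\ge u+\tau$, the request probability and the expected unnormalized reward of arm $n$ are within this amount of their values under $\pi^*$.

Consider an epoch $t$ with $\lfloor t/\tau\rfloor=i$. A controller is in its window with probability $\alpha(1-\alpha)^i$, and past its window with probability $1-(1-\alpha)^i$. The expected number of requests is therefore at most
\[
N\alpha(1-\alpha)^i+\big(1-(1-\alpha)^i\big)K+N\bar\kappa\le K(1+\bar\kappa/\alpha).
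\]
In the same way, the expected reward in epoch $t$ is below that of $\pi^*$ by at most $(1-\alpha)^i+\bar\kappa/\alpha$. The total loss is at most $\tau/\alpha+\ell\bar\kappa/\alpha$.

Now switch each controller on independently with probability $(1-\delta)/(1+\bar\kappa/\alpha)$. This loses at most a further $\ell(\delta+\bar\kappa/\alpha)$. In each epoch the requests are independent across arms, and their total has mean at most $(1-\delta)K$. By the Chernoff bound, the probability that some epoch has more than $K$ requests is at most $\ell e^{-\delta^2K/2}$. To obtain a feasible policy, stop when this first happens. Stopping loses at most $N\ell/K\le\ell/\alpha$.
\end{proof}

\begin{lemma}\label{lem:many}
For $0<\delta<1$ there are $K_0$ and $T_1$, depending only on $(\delta,\theta,\alpha)$, such that $\Delta_{T_1}(\bw)\le7\delta T_1$ for all $\bw$ whenever $K\ge\max\{K_0,\alpha N\}$. For $\gamma$-observable systems, both can be taken polynomial in $1/(\delta\alpha\gamma)$.
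\end{lemma}

\begin{proof}
Choose $\tau_0$ and then $H$ so that the right side of \eqref{eq:scale} is at most $\alpha\delta$. Put $\tau_{j+1}=\lceil1/(\alpha\delta)\rceil\tau_j$ and $\ell_j=\tau_{j+1}$ for $j<H$. With $\ell^*=\max_j\ell_j$, let
\[
T_1=\lceil\ell^*/\delta\rceil,\qquad K_0=2\delta^{-2}\ln\big(\ell^*/(\alpha\delta)\big).
\]
Apply Lemma~\ref{lem:scale} to $\bw P^u$ and sum over $u<T_1$. For some $j$, the pair $(\tau,\ell)=(\tau_j,\ell_j)$ satisfies
\begin{equation}\label{eq:goodscale}
\sum_{u<T_1}\kappa(\bw P^u;\tau,\ell)\le\alpha\delta T_1 .
\end{equation}
The weights in $\bar\kappa$ sum to at most one, so $\sum_{a=0}^{T_1-\ell}\bar\kappa(\bw P^a)\le\alpha\delta T_1$. Lemma~\ref{lem:imitate} now gives
\[
\frac1\ell\sum_{a=0}^{T_1-\ell}\Delta_\ell(\bw P^a)\le5\delta T_1 .
\]
Thus the sum of $\Delta_\ell(\bw P^a)$ over some residue class of $a$ modulo $\ell$ is at most $5\delta T_1$. The corresponding intervals $[a,a+\ell)$ tile $[0,T_1)$ except for at most $2\ell\le2\delta T_1$ epochs. Lemma~\ref{lem:sub} gives the first claim.

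In the observable case, $\kappa_n(\bw;\tau,\ell)$ is at most the expected distance between the two conditional laws of $S_n(\tau)$. By observability this is at most $\kappa_n(\bw;\tau,\tau+1)/\gamma$. Take $\tau_j=\tau_0+j$, with $\tau_0$ and $H$ chosen so that the right side of \eqref{eq:scale} is at most $\alpha\delta\gamma$. By Lemma~\ref{lem:obs}, polynomial values suffice. Then \eqref{eq:goodscale} holds for some $j$ with $\ell_j=\lceil\tau_H/(\alpha\delta)\rceil$, and the rest of the proof is unchanged.
\end{proof}

\subsection{Systems with Few Arms}

When $N=2$ and $K=1$, watching one arm means losing sight of the other, so we need a different argument. In this subsection the constants may depend on $N$. Fix integers $b\ge2$ and $s\ge N$, and put
\[
p=\theta^{N^2}/N!,\qquad m=b^6,\qquad\ell=ms .
\]
Divide $[0,\ell)$ into \emph{stages} $0,\dots,m-1$ of length $s$, and define
\[
u_k=\frac{U_s(X(ks))}{s},\qquad c=\frac{U_\ell(X(0))}{\ell},\qquad\zeta(\bw)=\frac1m\sum_{k<m}\E_{\bw}|u_k-c| .
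\]
If $\zeta$ is small, then nearly the same reward rate $c$ is attainable in every stage. An uninformed player can then recognize a good guess by its rewards.

\begin{lemma}[Guess and test]\label{lem:guess}
$\Delta_\ell(\bw)/\ell\le4/(pb)+2m^2\zeta(\bw)$.
\end{lemma}

\begin{proof}
Let $\pi^*$ be an optimal deterministic informed policy for $\ell$ epochs. Let $\xi_k^*$ be its reward in stage $k$ divided by $s$.

\emph{Step 1: trials.} For each stage $i$ we define a trial, on the same realization of the arms. Put $t=(i+1)s$ and draw a fresh uniform ordering of the arms. The trial activates arm $n$ in epoch
\[
t_n=t-\lceil\operatorname{rank}(n)/K\rceil ,
\]
which lies in stage $i$. It treats the guesses as true and forms the belief $\hat\bw$ whose $n$-th component is row $\hat S_n(t_n)$ of $P_n^{t-t_n}$. From epoch $t$ on it follows a deterministic policy attaining $V_{\ell-t}(\hat\bw)$, extended arbitrarily to histories that are impossible under $\hat\bw$. For $k>i$, let $\xi_k^i$ be its reward in stage $k$ divided by $s$.

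Call the trial \emph{lucky}, and denote this event by $\Lambda_i$, if for every arm $n$
\begin{itemize}
\item[(a)] $\hat S_n(t_n)=S_n(t_n)$, and
\item[(b)] $\pi^*$ does not activate arm $n$ strictly between epochs $t_n$ and $t$.
\end{itemize}
Let $\mathcal G_k$ be generated by all states up to epoch $ks$, all feedback before that epoch, and the orderings of the stages before $k$. Then $\Lambda_i\in\mathcal G_{i+1}$, and we claim that
\begin{equation}\label{eq:lucky}
\Prob(\Lambda_i\mid\mathcal G_i)\ge p .
\end{equation}
With conditional probability at least $\theta^{N^2}$, all guesses of all arms are right in the last $N$ epochs of stage $i$. On every realization, (b) holds for the ordering that lists the arms by their last activation under $\pi^*$ before $t$, most recent first. Indeed, the last $\lceil j/K\rceil-1$ epochs contain fewer than $j$ activations, so they cannot contain one of the arm of rank $j$. The random ordering is independent of the arms and equals this one with probability $1/N!$. This proves \eqref{eq:lucky}.

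\emph{Step 2: a lucky trial is as good as $\pi^*$.} Condition on the ordering. Let $\mathcal H$ be generated by the states and feedback of each arm $n$ up to epoch $t_n$. Run $\pi^*$ until epoch $t$, or until it first asks for a feedback outside these data. This shows that $\Lambda_i\in\mathcal H$, and that on $\Lambda_i$ everything $\pi^*$ knows at epoch $t$ is determined by $\mathcal H$.

Given $\mathcal H$, and on $\Lambda_i$, the arms evolve from epoch $t$ as a system with initial belief $\hat\bw$. The continuation of $\pi^*$ is an uninformed policy for that system, and the trial follows an optimal one. Hence
\begin{equation}\label{eq:dominate}
\E\Big[\one_{\Lambda_i}\sum_{k>i}\xi_k^i\Big]\ge\E\Big[\one_{\Lambda_i}\sum_{k>i}\xi_k^*\Big].
\end{equation}

\emph{Step 3: a lucky trial rarely falls behind the rate $c$.} Define
\[
d_k^*=u_k-\E[\xi_k^*\mid\mathcal G_k],\qquad d_k^i=u_k-\E[\xi_k^i\mid\mathcal G_k]\quad(k>i).
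\]
Both are nonnegative by \eqref{eq:genie}. Since $\pi^*$ is optimal, $\E\sum_kd_k^*=\sum_k\E(u_k-c)\le m\zeta$. By \eqref{eq:dominate} and $\Lambda_i\in\mathcal G_{i+1}$,
\[
\E\Big[\one_{\Lambda_i}\sum_{k>i}d_k^i\Big]\le\E\Big[\one_{\Lambda_i}\sum_{k>i}d_k^*\Big]\le m\zeta .
\]
Now decompose
\[
c-\xi_k^i=(c-u_k)+d_k^i+\big(\E[\xi_k^i\mid\mathcal G_k]-\xi_k^i\big).
\]
By Markov's inequality, $\sum_k|c-u_k|+\one_{\Lambda_i}\sum_{k>i}d_k^i$ exceeds $1$ with probability at most $2m\zeta$. The last terms are martingale differences with conditional range at most $1$. By the maximal Azuma--Hoeffding inequality, some partial sum of them exceeds $b^4$ with probability at most $e^{-2b^8/m}=e^{-2b^2}$.

Put $D=b^4+1$. Let $B$ be the event that, for some $i<k$, trial $i$ is lucky and $\sum_{k'=i+1}^k(c-\xi_{k'}^i)>D$. A union bound over $i$ gives
\begin{equation}\label{eq:bad}
\Prob(B)\le2m^2\zeta+b^6e^{-2b^2}\le2m^2\zeta+1/b .
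\end{equation}

\emph{Step 4: the policy.} The player runs trials one after another, beginning at stage $0$. Its $a$-th trial has the target $v_a=1-a/b$. If this trial began at stage $i$, the player abandons it after the first stage $k$ with
\[
\sum_{k'=i+1}^k(v_a-\xi_{k'}^i)>D,
\]
and begins the next trial at stage $k+1$. This uses only observed rewards. There are at most $b$ trials, because $v_b=0$.

Let $a^*$ be the number of trials begun. Including its first stage, each trial falls short of its target by at most $D+2$ in total. The average reward over $[0,\ell)$ is therefore at least
\begin{equation}\label{eq:account}
v_{a^*}-b(D+2)/m\ge v_{a^*}-2/b .
\end{equation}
Let $a_0$ be the least $a\ge1$ with $v_a\le c$. It is $\mathcal G_0$-measurable, and $v_{a_0}\ge c-1/b$. Let $\nu$ count the trials begun with number at least $a_0$, up to and including the first lucky one among them, if there is one. Whether such a trial begins at stage $i$ is determined by $\mathcal G_i$, so \eqref{eq:lucky} gives $\E\nu\le1/p$.

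Outside $B$, a lucky trial with target at most $c$ is never abandoned. In that case $a^*\le a_0+\nu-1$, and so $v_{a^*}\ge c-\nu/b$. Consequently $\E v_{a^*}\ge\E c-1/(pb)-\Prob(B)$. Together with \eqref{eq:bad} and \eqref{eq:account}, this gives $V_\ell(\bw)/\ell\ge\E c-4/(pb)-2m^2\zeta$.
\end{proof}

It remains to find a time scale on which $\zeta$ is small.

\begin{lemma}\label{lem:few}
For $0<\delta<1$ there is $T_1$, depending only on $(\delta,\theta,N)$, such that $\Delta_{T_1}(\bw)\le2\delta T_1$ for all $\bw$ and all $K$.
\end{lemma}

\begin{proof}
By \eqref{eq:genie}, $\E[\frac1m\sum_ku_k\mid X(0)]\ge c\ge0$. Expanding the square gives
\begin{equation}\label{eq:energy}
\zeta^2\le\frac1m\sum_k\E(u_k-c)^2\le\frac1m\sum_k\E u_k^2-\E c^2 .
\end{equation}
Take $b=\lceil4/(p\delta)\rceil$, $m=b^6$ and $H=\lceil(2m^2/\delta)^2\rceil$. Put $s_j=Nm^j$ and $T_1=s_H$. Let $\mathcal E_j\in[0,1]$ be the average of $\E\big[(U_{s_j}(X(a))/s_j)^2\big]$ over the multiples $a$ of $s_j$ in $[0,T_1)$. For some $j<H$ we have $\mathcal E_j-\mathcal E_{j+1}\le1/H$.

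Divide $[0,T_1)$ into intervals of length $s_{j+1}$, and use stages of length $s_j$ in each. By \eqref{eq:energy}, the average of $\zeta^2$ over these intervals is at most $\mathcal E_j-\mathcal E_{j+1}$. The average of $\zeta$ is thus at most $H^{-1/2}$. Lemmas~\ref{lem:sub} and~\ref{lem:guess} give $\Delta_{T_1}/T_1\le4/(pb)+2m^2H^{-1/2}\le2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $\delta=\eps/14$. If $K\ge K_0$, use Lemma~\ref{lem:many}. Otherwise $N<K_0/\alpha$, and we use Lemma~\ref{lem:few}. In either case $\Delta_{T_1}(\bw)\le\eps T_1/2$ for all $\bw$, where $T_1$ is at most a computable number $T_{\max}(\eps,\theta,\alpha)$. By Lemma~\ref{lem:sub}, $\Delta_T(\bw)\le\eps T/2+T_{\max}$ for every $T$. Take $T_0=\lceil2T_{\max}/\eps\rceil$. The last assertion uses only the observable case of Lemma~\ref{lem:many}.
\end{proof}

\subsection{Near-Optimality of the $T$-Step Policy}

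Let $V_T^\beta$ and $U_T^\beta$ be defined like $V_T$ and $U_T$, with $\beta^tR(t)$ in place of $R(t)$.

\begin{definition}[$T$-step policy]
A $T$-step policy with error $\eta$ divides time into blocks of length $T$. In a block that starts with belief $\bw$, it follows a rule whose expected reward in the block, discounted from the start of the block, is at least $V_T^\beta(\bw)-\eta$.
\end{definition}

\begin{theorem}[Bounded lookahead]\label{thm:policy}
Let $T=\lceil1/\eps\rceil\,T_0(\eps,\theta,\alpha)$. In every $\theta$-accurate system with $K\ge\alpha N$, for every initial belief and every $0\le\beta<1$, a $T$-step policy $\pi$ with error $\eta$ satisfies
\[
J(\pi)\ge J^*-2\eps-\eta .
\]
\end{theorem}

\begin{proof}
Divide a block into pieces of length $T_0$. Rewards are nonnegative, so the argument of Lemma~\ref{lem:sub} gives
\[
\E_{\bw}U_T^\beta(X(0))\le\sum_k\beta^{kT_0}\,\E_{\bw}U_{T_0}(X(kT_0)),\qquad
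V_T^\beta(\bw)\ge\sum_k\beta^{(k+1)T_0}\,V_{T_0}(\bw P^{kT_0}),
\]
where $0\le k<T/T_0$. Subtract, and use $U_{T_0}\le T_0$ and Theorem~\ref{thm:value}. For every $\bw$ we obtain
\begin{equation}\label{eq:block}
\E_{\bw}U_T^\beta(X(0))-V_T^\beta(\bw)\le T_0+\eps\sum_{t<T}\beta^t .
\end{equation}
In the first block no policy earns more than $V_T^\beta(\bw(0))$. In block $j\ge1$ no policy earns more than $\beta^{jT}\E U_T^\beta(X(jT))$, and this bound does not depend on the policy. Apply \eqref{eq:block} to the belief of $\pi$ at epoch $jT$ and take expectations. Then
\[
J^*-J(\pi)\le(1-\beta)\sum_{j\ge1}\beta^{jT}\Big(T_0+\eps\sum_{t<T}\beta^t\Big)+(1-\beta)\sum_{j\ge0}\beta^{jT}\eta\le\frac{T_0}{T}+\eps+\eta ,
\]
because $(1-\beta)\sum_{j\ge1}\beta^{jT}=\beta^T/\sum_{t<T}\beta^t\le1/T$.
\end{proof}

\noindent\textbf{Remark.} Inequality \eqref{eq:block} also holds for $\beta=1$. Over any $h$ epochs, the undiscounted $T$-step policy therefore loses at most $(2\eps+\eta)h+T$ against every policy. So Theorem~\ref{thm:policy}, and Theorem~\ref{thm:scheme} below, also hold for the long-run average reward.

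\section{The Application of Bounded Lookahead in Approximation Algorithms}

Theorem~\ref{thm:policy} leaves a problem with a constant horizon, but with $\binom NK$ actions and $M^N$ hidden states. In this section we solve it approximately in linear time, and then show that our three parameters are needed. We count arithmetic operations and random draws. The matrices of the model have up to $NM(M+L)$ entries.

\subsection{Algorithm for the $T$-Step Problem}

We use the sparse sampling method of \citet{kmn}, and include a short proof of the finite-horizon form that we need.

\begin{lemma}[Sparse sampling]\label{lem:sparse}
Consider a Markov decision process with horizon $T$, at most $d$ actions, and known mean rewards in $[-G,G]$, where $d\ge2$ and $G\ge1$. For $0<\eta<1$, some randomized policy comes within $\eta$ of the optimal expected total reward and samples $(2dTG/\eta)^{O(T)}$ transitions per epoch.
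\end{lemma}

\begin{proof}
Estimate each action value recursively, by averaging the estimated optimal values at $C$ independent successor states. Put $q=2T\ln d$. Let $e_t$ be the supremum over states of the $L^q$ norm of the largest error in an action value at epoch $t$. The Hoeffding and Minkowski inequalities give
\[
e_t\le d^{1/q}\big(O(TG\sqrt{q/C})+e_{t+1}\big),\qquad e_T=0 .
\]
Since $d^{T/q}\le2$, we get $e_t=O(T^2G\sqrt{q/C})$. Acting greedily on fresh estimates loses at most $2\sum_te_t$. A value of $C$ polynomial in $dTG/\eta$ therefore suffices, and the sampled tree has $O((dC)^T)$ nodes.
\end{proof}

For large $N$ we decouple the arms by Whittle's relaxation with one multiplier per epoch, as in \citet{brown}. We find the multipliers by online gradient steps \citep{zinkevich}. For $\lambda\in[0,T]^T$, consider the single-arm problem in which activation in epoch $t$ earns $\beta^tr_n(F_n(t))-\lambda_t$ and passivity earns nothing. Let $\sigma_n(\lambda)$ be the policy of Lemma~\ref{lem:sparse} for this problem, with beliefs as states and with error $\alpha\eta/3$.

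\begin{algorithm}[ht]
\caption{One block of the $T$-step policy}\label{alg}
\begin{algorithmic}[1]
\Require belief $\bw$, depth $T$, error $\eta\in(0,1)$, and $\alpha\le K/N$
\State $Q\gets\lceil3T^2/(\alpha\eta)\rceil^2$
\If{$N\le Q$}
\State Play the block by sparse sampling on the joint belief, with error $\eta$.
\Else
\State $\lambda^1\gets0$
\For{$q=1,\dots,Q$}
\State Simulate each arm $n$ independently under $\sigma_n(\lambda^q)$.
\State $Y_t^q\gets$ number of simulated arms active in epoch $t$, for $0\le t<T$
\State $\lambda^{q+1}\gets$ projection of $\lambda^q+\frac{T}{N\sqrt Q}(Y^q-K\one)$ onto $[0,T]^T$
\EndFor
\State Draw $q_1,\dots,q_N$ independently and uniformly from $\{1,\dots,Q\}$.
\State Let each real arm $n$ request activations according to $\sigma_n(\lambda^{q_n})$.
\State Grant as many requests as possible, up to $K$ per epoch. Retire any refused arm for the block.
\EndIf
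\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} has expected discounted reward at least $V_T^\beta(\bw)-\eta$. It uses $\exp\big((2T/(\alpha\eta))^{O(1)}\big)NM(M+L)$ operations.
\end{lemma}

\begin{proof}
Sampling a feedback and applying \eqref{eq:update} costs $O(M(M+L))$ per arm. If $N\le Q$, there are at most $2^Q$ joint actions, and Lemma~\ref{lem:sparse} gives both claims. That lemma also gives the running time when $N>Q$. We prove the reward bound in this case, using unnormalized rewards.

Let $W(\lambda)$ be the total expected discounted reward of the policies $\sigma_n(\lambda)$, before charges. Let $y_t(\lambda)$ be their expected number of activations in epoch $t$. An optimal joint policy induces a randomized policy on each arm, which simulates the other arms privately. These induced policies make $K$ expected activations per epoch. Hence
\begin{equation}\label{eq:dual}
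W(\lambda)-\langle\lambda,y(\lambda)-K\one\rangle\ge KV_T^\beta(\bw)-N\alpha\eta/3 .
\end{equation}
Projection does not increase the distance to any $\lambda\in[0,T]^T$. Expand $\|\lambda^{q+1}-\lambda\|_2^2$ and sum over $q$, using $\|\lambda\|_2^2\le T^3$ and $\|Y^q-K\one\|_2^2\le TN^2$. This gives
\[
\sum_q\langle\lambda-\lambda^q,Y^q-K\one\rangle\le T^2N\sqrt Q .
\]
Let $\bar Y$, $\bar y$ and $\bar W$ be the averages of $Y^q$, $y(\lambda^q)$ and $W(\lambda^q)$ over $q$. Maximize over $\lambda$, take expectations and use \eqref{eq:dual}:
\[
\E\bar W-T\sum_t\E(\bar Y_t-K)^+\ge KV_T^\beta(\bw)-N\alpha\eta/3-T^2N/\sqrt Q .
\]

Let $Y_t'$ be the number of requests that the real arms would make in epoch $t$ if none were ever refused. Their expected reward would then be $\E\bar W$. Given the multipliers, $Y_t'$ is a sum of $N$ independent indicators with total mean $\bar y_t$, so $\E|Y_t'-\bar y_t|\le\sqrt N/2$. The same bound for each $Y_t^q$ gives $\E|\bar Y_t-\bar y_t|\le\sqrt N/2$.

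At most $\sum_t(Y_t'-K)^+$ arms are retired, and each loses at most $T$. The expected reward is therefore at least
\[
KV_T^\beta(\bw)-N\alpha\eta/3-T^2N/\sqrt Q-T^2\sqrt N .
\]
Since $N>Q$, each of the three subtracted terms is at most $N\alpha\eta/3\le K\eta/3$.
\end{proof}

We can now state the main theorem.

\begin{theorem}[Linear-time approximation scheme]\label{thm:scheme}
There are a computable function $C$ and a randomized algorithm with the following property. Given $\eps,\theta,\alpha\in(0,1]$, any $\theta$-accurate system with $K\ge\alpha N$, any initial belief and any $0\le\beta<1$, the algorithm plays a policy $\pi$ with
\[
J(\pi)\ge J^*-\eps ,
\]
using at most $C(\eps,\theta,\alpha)\,NM(M+L)$ operations per epoch.
\end{theorem}

\begin{proof}
Take $T$ from Theorem~\ref{thm:policy} with $\eps/3$ in place of $\eps$. Maintain the belief by \eqref{eq:update}, and run Algorithm~\ref{alg} with $\eta=\eps/3$ in each block. Apply Lemma~\ref{lem:alg} and Theorem~\ref{thm:policy}.
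\end{proof}

\noindent\textbf{Remark.} The algorithm needs the number $\theta$ but not the guessing maps. The choices in Section~2 make $T$ at most doubly exponential, and $C$ at most triply exponential, in a polynomial of $1/(\eps\theta\alpha)$. In the observable case of Theorem~\ref{thm:value}, $T$ is polynomial and $C$ is singly exponential. By Lemma~\ref{lem:obs}, the scheme also covers $\gamma$-observable systems with unobserved rewards, when run with error $\eps\gamma/4$.

\subsection{Hardness Results}

\begin{theorem}\label{thm:hard}
There is an absolute constant $\eps_0>0$ such that each of the following tasks is NP-hard, even when $1/(1-\beta)$ is polynomial in the size of the instance:
\begin{itemize}
\item[(i)] approximating $J^*$ within $\eps_0$ when $N=2$ and $K=1$;
\item[(ii)] approximating $J^*$ within $\eps_0$ for $\frac12$-accurate systems with $K=1$;
\item[(iii)] approximating $J^*$ within $\eps_0/N^2$ for $\frac12$-accurate systems with $K\ge N/2$.
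\end{itemize}
\end{theorem}

On these instances, the value of a polynomial-time policy can be estimated by simulation. Since every system is $(1/M)$-accurate, the three parts rule out schemes with polynomial dependence on $1/\theta$, on $1/\alpha$ and on $1/\eps$, respectively, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The obstacle in (i) is that observed rewards tend to disclose any useful secret. We build two secrets that can be maintained together but cannot be relearned together.

\begin{proof}
We describe what each arm displays and pays. The payment is part of the display. Where nothing is specified, the arm displays a blank and pays $0$.

(i) Consider a family of four-element subsets of $\{1,\dots,w\}$. It is NP-hard to distinguish the case in which some bipartition splits every set from the case in which every bipartition splits at most $9/10$ of the sets \citep{hastad}. We may assume that $w$ is large. Put $k=\lceil3\log_2w\rceil$ and $\beta=1-w^{-2}$. All random choices below are uniform and independent, and strings are added modulo $2$.

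\emph{Prelude.} The first $w+2$ epochs form round $-1$. Arm $n\in\{1,2\}$ draws a key $x_n\in\{0,1\}^k$ and a set $e_n$ from the family. In the $v$-th epoch, $v\le w$, it displays a fresh pad $z_{n,v}\in\{0,1\}^k$. In the $(w+n)$-th epoch it displays $e_n$ and the four strings $x_n+z_{n,v}$, $v\in e_n$. Its \emph{authorized sets} in this round are the singletons $\{v\}$, $v\in e_n$.

\emph{Rounds.} Each round $j=0,1,\dots$ has eight epochs. Let $h_n$ be bit number $j\bmod k$ of the current key $x_n$. Arm $n$ draws a secret $(y_n,c_n)\in\{0,1\}^k\times\{0,1\}$.
\begin{itemize}
\item The first four epochs are labelled by $\{0,1\}^2$. In each of them, each arm displays a fresh pad in $\{0,1\}^{k+1}$.
\item The authorized sets of arm $1$ are $\{(h_1,0)\}$ and $\{(h_1,1)\}$. Those of arm $2$ are the complements in $\{0,1\}^2$ of $\{(0,h_2)\}$ and of $\{(1,h_2)\}$.
\item In the $(4+n)$-th epoch, arm $n$ displays $h_n$ and, for each of its authorized sets, the sum of its secret and the pads of that set.
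\item In the $(6+n)$-th epoch, arm $n$ pays $c_n$ and the other arm pays $\frac12$.
\item After the round, $x_n$ is replaced by $x_n+y_n$.
\end{itemize}
An arm stores a clock, one set of the family, and a bounded number of strings of length at most $k+1$. It therefore has polynomially many states.

The player \emph{opens} an arm in a round if it sees all the pads of one of its authorized sets. The round \emph{succeeds} if both arms are opened. A round $j\ge0$ succeeds exactly when, among its first four epochs, arm $1$ is activated in epoch $(h_1,h_2)$ and in no other.

Suppose that a bipartition splits every set. By following it in the prelude, the player learns both keys. It can then succeed in every round, read both secrets and update both keys. It earns $\frac34+\frac34=\frac32$ per round in expectation, so $J^*\ge\frac3{16}-o(1)$ as $w\to\infty$.

Now suppose that every bipartition leaves at least $1/10$ of the sets unsplit. Show the player, for free, all displays other than the pads. This can only help it. Call everything it has seen its \emph{view}.

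If arm $n$ is not opened in a round, then some set of its unseen pads meets each of its authorized sets in exactly one element. This is clear when the authorized sets are singletons. For arm $2$ in a round $j\ge0$, take an unseen pad common to both authorized sets if there is one, and otherwise take the two pads that are not common. Add any fixed string to these pads and to the secret, or to the key in the prelude. This preserves the probabilities, and it preserves the view until $c_n$ is displayed. If the string has zero in the coordinate of $c_n$, it preserves the view to the end of the round. Two facts follow.

First, in a round $j\ge0$, the $(6+n)$-th epoch has conditional expected reward $\frac12$ when arm $n$ is not opened. Whether it is opened is independent of $c_n$. So round $j$ has expected reward at most $\frac32-\frac14\Prob(\text{round $j$ fails})$.

Second, if arm $n$ is not opened in a round, its key at the end of that round is uniform given the view and all variables of the other arm. Each of the next $k$ rounds uses a different bit of this key. That bit has no effect on the view before the fifth epoch of the round that uses it, and flipping it flips $h_n$. So each of these $k$ rounds succeeds with probability at most $\frac12$, given the view at its start.

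The bipartition made in the prelude is independent of $(e_1,e_2)$. One of its sides contains at least $1/20$ of the sets, so round $-1$ fails with probability at least $1/20$. A failure is followed by $k$ successes with probability at most $2^{-k}\le w^{-3}$. Hence, for $0\le j<w^2$, one of the last $k$ rounds before $j$ has failed with probability at least $1/20-1/w\ge1/25$. Round $j$ therefore fails with probability at least $1/50$. Summing with discounts gives
\[
J^*\le\frac3{16}-\frac{1-e^{-8}}{1600}+o(1),
\]
which proves (i).

(ii) Let $\iota$ be the independence number of a cubic graph with $w$ vertices. Approximating $\iota$ within some constant factor is NP-hard \citep{alimonti}. Since $\iota\ge w/4$, so is approximating $\iota/w$ within some additive constant.

Use one arm per vertex and $\beta=1-w^{-3}$. Time consists of independent periods of length $5w/2$, with one epoch for each edge followed by one for each vertex. Every arm displays the position in the period. Arm $v$ also displays a fresh fair bit in the epoch of each of its three edges. It pays the parity of these bits in the epoch of $v$, and pays $\frac12$ in the epochs of the other vertices. Only the running parity is hidden, so the system is $\frac12$-accurate.

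The best expected reward in the epoch of $v$ is $\frac34$ if all three bits were seen, and $\frac12$ otherwise. Here we use that the decision to see the last bit is made before it is drawn. With $K=1$, the fully seen vertices form an independent set, and any independent set can be fully seen. The optimal reward per period is thus $w/2+\iota/4$, and
\[
J^*=\frac15+\frac{\iota}{10w}+O(w^{-2}).
\]

(iii) Add $w$ one-state arms that always pay $1$, and take $K=w+1$ and $N=2w$. Measure the unnormalized reward in excess of $w$ per epoch. At least one vertex arm is always active. In a vertex epoch, the excess is at most the payment of any one active vertex arm. In an edge epoch, each active vertex arm beyond the first costs $1$. If a period has $d$ such extra activations, its fully seen vertices span at most $d$ edges, and so they number at most $\iota+d$. The gain of at most $d/4$ does not cover the cost $d$. Therefore $KJ^*=w+\frac15+\iota/(10w)+O(w^{-2})$, and an estimate of $J^*$ within $\eps_0/N^2$ determines $\iota$ when $\eps_0$ is small and $w$ is large.
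\end{proof}

\section{Conclusion and Future Work}

For restless bandits with limited observability and observed rewards, a high-dimensional belief space is not in itself an obstacle to near-optimal scheduling. If the sensor is right with probability bounded away from zero and a fixed fraction of the arms is active, then a bounded lookahead is near-optimal, and it can be implemented with linear work per epoch. These bounds are uniform in the transition matrices and the discount factor. Dropping either of the two conditions makes approximation NP-hard.

Three questions remain. The first is the true dependence of the depth on $\eps$, since our general bound is far larger than the depths used in experiments. The second concerns systems in which $K$ is large but $K/N$ tends to zero, where the bound of Theorem~\ref{thm:scheme} need not be polynomial and the reduction for Theorem~\ref{thm:hard}(ii) does not apply. The third is to find conditions under which an index policy computed on a belief tree of bounded depth has the guarantee of Theorem~\ref{thm:policy}.

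\end{document}
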